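# Covert Steering of Distributed Stackelberg Equilibrium Seeking for Multi-Leader Multi-Follower Games with Misreported Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg equilibrium seeking with a clustered information structure, the leaders observe what the followers do, but are only told how the followers would react to a change. We ask where a follower can take the iteration if it always plays its true best response, misreports only derivatives, and leaves exactly the record of an honest follower with another smooth, strongly convex cost. We answer this for smooth games with at least two leader variables, inactive constraints, exact inner loops and small constant step sizes. The follower knows the game, and its scalar decision affects all leaders' costs with the same sign.

Up to its boundary, the attainable set consists of the endpoints of paths on which an explicit one-form is negative. With one leader, that leader's true cost cannot increase. With at least two leaders and three leader variables, almost every game in an eight-parameter family of perturbations lets the follower steer from any nonstationary point to any other, even under strong monotonicity. The fastest exponential rate of escape from an equilibrium is determined, within a factor of four, by a numerical range. Finally, in strongly monotone games with global Lipschitz bounds, random probes ensure that almost surely either a misreport is detected or the iteration converges linearly to the true equilibrium.

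## I. Introduction

Stackelberg games model decisions taken in two stages: leaders commit, and followers respond. In multi-leader multi-follower (MLMF) games the leaders also compete with one another, as suppliers do in energy and communication networks. A gradient method for finding a Stackelberg equilibrium (SE) needs the derivative of the followers' response. This derivative is usually obtained by implicit differentiation from second derivatives of the followers' costs [2], [3].

Chen and Yi [1] distribute this computation over a clustered information structure. Each follower sends its second derivatives to one leader, and the leaders share the resulting sensitivities by consensus. Their model contains two kinds of information: decisions are *observed*, while sensitivities are *reported*. Their convergence theorems, for strictly and strongly monotone games, take the reports to be true.

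A false report is not automatically safe, because two consecutive observations reveal the true derivative along the step between them. However, that step is computed from the report. The follower therefore influences the direction in which it will be checked. This leads to our question: *which outcomes can a follower induce if all its decisions are true best responses and all its reports are consistent with everything the leaders observe?*

Earlier work on deception mostly changes what the deceiver does. In imitative deception [4], [5], a follower responds to one leader according to false payoffs. In Nash equilibrium seeking, Tang et al. [6] let $n$ deceivers add their victims' probing signals to their own actions, which gives an $n$-parameter family of deceptive equilibria. Abdelgalil et al. [7] extend this mechanism to manifolds and compute the first-order displacement of the equilibrium. Zhang et al. [8] use geometric control to steer learners through play, and Morri et al. [9] let a coordinator design the players' conjectures. Here no decision is falsified, consistency is required along the whole trajectory, and the attainable set is found globally. It has full dimension although the deceiver has one scalar variable.

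The contributions are the following.

1. For a scalar follower who affects all leaders with the same sign, we determine the attainable set up to its boundary (Theorem 1). The only obstacles are integral hypersurfaces of a one-form (Theorem 2). They are generically absent when there are at least two leaders and three leader variables (Theorem 3).
2. In the same setting, we bound the fastest escape rate from an equilibrium above and below, within a factor of four in every dimension (Theorem 4).
3. Under strong monotonicity and global Lipschitz bounds, we give a modified iteration that tolerates arbitrary reports from any number of best-responding followers. Unless it detects a lie, it almost surely keeps the honest rate bound to first order in the step size (Theorem 5).

Several ideas are borrowed. Beliefs that are wrong only off the path of play underlie self-confirming equilibrium [10]. The link between inaccessibility and integral hypersurfaces goes back to Carathéodory [11], and the proof of Theorem 2 adapts standard arguments on orbits and transversals [12], [13]. The upper bound in Theorem 4 is a frequency-domain argument of the kind used in [14]. Private excitation for attack detection is known as watermarking [15], [16], and a guarantee of the form "detect or converge" appears in decentralized learning [17].

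Section II states the model and Section III constructs the two algorithms. Section IV gives the main results, Section V applies them to the two networks of [1], and Section VI concludes. Proofs are in the Appendix.

### A. Notation and Preliminaries

Vectors are columns, and $\operatorname{col}$ stacks them. We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm and $D$ for the Jacobian. Smooth means $C^\infty$. A vector field $\omega$ is identified with the one-form $\sum_r\omega_r\,dx_r$. The numerical range of $A\in\mathbb R^{q\times q}$ is $W(A)=\{\zeta^*A\zeta:\zeta\in\mathbb C^q,\ \|\zeta\|=1\}$. The rotation of the plane by $\pi/2$ is $\mathsf J$.

## II. Problem Formulation

### A. Networked MLMF Stackelberg Games

Leader $j\in\{1,\dots,m\}$ chooses $x^j\in\mathbb R^{q_j}$ and has cost $\theta^j(x,y)$. Follower $i\in\{1,\dots,N\}$ chooses $y^i\in\mathbb R^{p_i}$ and has cost $s^i(y^i,x)$. Put $q=\sum_jq_j$ and $p=\sum_ip_i$. We work on a nonempty open convex set $X\subseteq\mathbb R^q$ on which no constraint is active.

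**Assumption 1.** We have $q\ge2$. All costs are smooth for $x\in X$, and each $s^i$ is $\mu$-strongly convex in $y^i$, with $\mu>0$.

The best response $y^*(x)$ is then smooth. Define
$$\Phi^j(x)=\theta^j(x,y^*(x)),\qquad \Psi=\operatorname{col}\big((\nabla_{x^j}\Phi^j)_j\big),\qquad X^\circ=\{x\in X:\Psi(x)\ne0\}.$$
A point $x$ is an SE if each $x^j$ minimizes $\Phi^j(\cdot,x^{-j})$. It is a *strict local SE* if each $x^j$ is a strict local minimizer. No point of $X^\circ$ is either.

At iteration $k$, everyone observes $x_k$ and $y_k=y^*(x_k)$. From the reported second derivatives the leaders form a common matrix $Z_k\in\mathbb R^{p\times q}$, which equals $Dy^*(x_k)$ if the reports are true. Let $Z_k^j$ consist of the columns belonging to leader $j$. The update is
$$x_{k+1}=x_k-\beta\hat\Psi_k,\qquad \hat\Psi_k=\operatorname{col}\Big(\big(\nabla_{x^j}\theta^j(x_k,y_k)+(Z_k^j)^\top\nabla_y\theta^j(x_k,y_k)\big)_j\Big).\tag{1}$$
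This is the constant-step algorithm of [1] with its inner loops solved exactly. We write $\Delta_k=x_{k+1}-x_k$.

### B. A Strategic Follower

Follower 1 knows the game and the step size. It plays its true best response but may misreport. The other followers are honest.

**Assumption 2.** The decision $y^1$ is scalar, and $c_j(x):=\partial_{y^1}\theta^j(x,y^*(x))>0$ for all $j$ and all $x\in X$.

Replacing $y^1$ by $-y^1$ covers the case in which all these derivatives are negative, as when every seller benefits from a customer's demand. Define
$$C(x)=\operatorname{diag}\big((c_j(x)I_{q_j})_j\big),\qquad \omega(x)=C(x)^{-1}\Psi(x).\tag{2}$$
Let $u_k\in\mathbb R^q$ be the reported gradient of follower 1's response minus the true one. Then (1) becomes
$$\Delta_k=-\beta C(x_k)\big(\omega(x_k)+u_k\big).\tag{3}$$
A *run* is a finite or infinite sequence in $X$ satisfying (3). We compare a weak and a strong requirement on a run.

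**Definition 1.** A run *passes the secant test* with tolerance $L$ if, at every step,
$$\|y_{k+1}-y_k-Z_k\Delta_k\|\le L\|\Delta_k\|^2.\tag{4}$$
It is *masked* by a smooth function $\varphi:X\to\mathbb R$ if $\varphi(x_k)=0$ and $\nabla\varphi(x_k)=u_k$ for all $k$.

A masked run is exactly the honest run of the *reported game*, in which $s^1$ is replaced by
$$\tilde s^1(y^1,x)=s^1(y^1-\varphi(x),x).\tag{5}$$
Indeed, this cost is smooth and $\mu$-strongly convex in $y^1$, and its best response is $y^{1,*}+\varphi$. Moreover, $\tilde s^1(\cdot,x_k)=s^1(\cdot,x_k)$ for every $k$. Even the follower's true cost function at each visited point does not distinguish the two games.

For a fixed step size, one very large lie can move the iterate anywhere. We exclude this by requiring bounds that are uniform as $\beta\to0$. A family $(\varphi_\beta)$ is *admissible* if it is jointly smooth on $[0,\beta_0]\times X$ for some $\beta_0>0$ and its supports lie in one compact subset of $X$.

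**Definition 2.** Let $x_0,\bar x\in X$.

- The point $\bar x$ is *covertly attainable*, written $\bar x\in\mathcal A(x_0)$, if there are a compact $K\subset X$ and an admissible family such that, for every sufficiently small $\beta$, some run in $K$ masked by $\varphi_\beta$ starts at $x_0$ and converges to $\bar x$.
- We write $\bar x\in\mathcal B(x_0)$ if there are a compact $K\subset X$ and a tolerance $L$ such that, for arbitrarily small $\beta$, some run in $K$ passing (4) starts at $x_0$ and converges to $\bar x$.

### C. Example

Take two scalar leaders and one follower with $s^1=\frac12(y-x^1-x^2)^2$, and let
$$\theta^1=\tfrac12(x^1)^2-\varepsilon x^1x^2+y-x^1,\qquad \theta^2=\tfrac12(x^2)^2+\varepsilon x^1x^2+y-x^2.$$
Then $C=I$ and $\Psi(x)=(I+\varepsilon\mathsf J)x$. For every $\varepsilon$ the game is strongly monotone, and its unique SE is the origin. Let $x_0\ne0$. We shall see that for $\varepsilon=0$ the follower is confined to the disc of radius $\|x_0\|$, while for every $\varepsilon\ne0$ it can covertly attain the whole plane.

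## III. Algorithm Design

Four questions guide the design. Assumptions 1 and 2 are in force in Lemmas 1–3.

### A. Steering by the Follower

**Q1: Which steps can pass the test?**

Call a piecewise $C^1$ path $\gamma$, defined on a nondegenerate compact interval, *descending* if $\omega(\gamma)^\top\gamma'<0$ everywhere, including for one-sided derivatives. Such a path lies in $X^\circ$. Let $\mathcal R(x_0)$ be the set of endpoints of descending paths that start at $x_0$.

**Lemma 1.** Let $K\subset X$ be compact and convex, and let $2L_K$ be a Lipschitz constant of $Dy^*$ on $K$. Every step in $K$ that passes (4) satisfies
$$\omega(x_k)^\top\Delta_k+\beta^{-1}\Delta_k^\top C(x_k)^{-1}\Delta_k\le(L+L_K)\|\Delta_k\|^2.\tag{6}$$
If $\beta$ is below a threshold depending only on the game, $K$ and $L$, every such nonzero step is a descending segment.

*Proof:* Appendix A. ∎

**Q2: How can a given path be followed under a mask?**

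The lie must be orthogonal to the path, and this fixes the speed. For a smooth embedding $\gamma:[0,\ell]\to X$, extended slightly beyond its endpoints, put
$$\nu_0(t)=-\frac{\omega(\gamma(t))^\top\gamma'(t)}{\gamma'(t)^\top C(\gamma(t))^{-1}\gamma'(t)},\qquad g(t,h)=\int_0^1\gamma'(t+rh)\,dr.\tag{7}$$
For step size $\beta$, the speed $\nu$ and the lie $u$ are defined by
$$u=-\omega(\gamma(t))-\nu\,C(\gamma(t))^{-1}g(t,\beta\nu),\qquad \gamma'(t)^\top u=0.\tag{8}$$

**Lemma 2.** For small $\beta\ge0$, (8) has a smooth solution $\nu(t,\beta)$, $u(t,\beta)$ with $\nu=\nu_0(t)(1+O(\beta))$ uniformly on $[0,\ell]$. There is an admissible family with $\varphi_\beta(\gamma(t))=0$ and $\nabla\varphi_\beta(\gamma(t))=u(t,\beta)$ on $[0,\ell]$. With the lie $u(t,\beta)$, iteration (3) maps $\gamma(t)$ to $\gamma(t+\beta\nu(t,\beta))$.

*Proof:* Appendix B. ∎

**Q3: How can the iteration be stopped at the target?**

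The speed must vanish there, so the path must arrive orthogonally to $\omega$.

**Lemma 3.** If $\bar x\in\mathcal R(x_0)\setminus\{x_0\}$, there is a smooth unit-speed embedding $\gamma:[0,\ell]\to X$ from $x_0$ to $\bar x$ with
$$a(\ell-t)\le\nu_0(t)\le b(\ell-t)$$
for some constants $0<a\le b$.

*Proof:* Appendix C. ∎

> **Algorithm 1: Covert steering by follower 1**
>
> Choose $\gamma$ as in Lemma 3 and set $t_0=0$. At iteration $k$:
> 1. Play the true best response $y^{1,*}(x_k)$.
> 2. With $u_k=u(t_k,\beta)$, report the true Hessian $\partial^2_{y^1}s^1$ and the mixed derivative $\nabla_x\partial_{y^1}s^1-(\partial^2_{y^1}s^1)\,u_k$.
> 3. Set $t_{k+1}=t_k+\beta\nu(t_k,\beta)$.

### B. Probing by the Leaders

**Q4: What should the leaders change?**

Algorithm 1 relies on predicting the next step. The leaders can prevent this with a random probe that is small compared with the step, plus a vanishing term that prevents stalling.

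> **Algorithm 2: SE seeking with untrusted reports**
>
> At iteration $k$:
> 1. Collect $Z_k$, compute $\hat\Psi_k$ as in (1), and set $a_k=\|\hat\Psi_k\|+2^{-k}$.
> 2. Draw $w_k$ uniformly from $\{\pm q^{-1/2}\}^q$, independently of the past and of $Z_k$.
> 3. Set $x_{k+1}=x_k-\beta\hat\Psi_k+\beta^{3/2}a_kw_k$.
> 4. Observe $y_{k+1}$. If (4) fails, raise an alarm and stop.

Each leader draws its own coordinates of $w_k$. The only additional quantity to be shared is the scalar $\|\hat\Psi_k\|$. No extra follower response is requested.

## IV. Main Results

### A. Attainability Analysis

The first theorem shows that the weak and strong requirements of Definition 1 allow the same outcomes, up to boundary points.

**Theorem 1.** Under Assumptions 1 and 2, every $x_0\in X^\circ$ satisfies
$$\mathcal R(x_0)\subseteq\mathcal A(x_0)\subseteq\mathcal B(x_0)\subseteq\overline{\mathcal R(x_0)}.$$
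For $\bar x\in\mathcal R(x_0)$, the masks can be chosen so that, for all small $\beta$:

1. the run converges linearly to $\bar x$;
2. $\bar x$ is a strict local SE of the reported game;
3. $\bar x$ is locally exponentially stable for the honest iteration of the reported game.

*Proof:* Appendix D. ∎

With one leader, $\omega=\nabla\Phi^1/c_1$, so the leader's true cost decreases along every descending path. With several leaders, $\omega$ need not be proportional to a gradient, and the obstacles take the following form.

**Definition 3.** A *wall* is a nonempty smooth embedded hypersurface of $X^\circ$, without boundary and closed in $X^\circ$, to which $\omega$ is everywhere normal.

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. For $x_0\in X^\circ$, the set $\mathcal R(x_0)$ is open and nonempty, and its boundary in $X^\circ$ is empty or a wall. If a connected open set $O\subseteq X^\circ$ meets no wall, then $O\subseteq\mathcal R(x_0)$ for every $x_0\in O$.
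2. The three-form $\omega\wedge d\omega$ vanishes at every point of a wall.
3. Let $q\ge3$ and let $\Psi$ be strictly monotone on $X$. If there is no wall, then $X^\circ\subseteq\mathcal A(x_0)$ for all $x_0\in X^\circ$. If there is a wall, then for some $x_0\in X^\circ$ the set $\mathcal B(x_0)$ misses a nonempty open subset of $X$.

*Proof:* Appendix E. ∎

Suppose now that $m\ge2$ and $q\ge3$. Choose three coordinates $z_1,z_2,z_3$ of $x$ such that the leader who owns $z_3$ owns neither $z_1$ nor $z_2$. This is possible by taking $z_3$ from a leader of smallest dimension. Add
$$\epsilon_1z_1,\qquad \epsilon_2z_2,\qquad z_3\,\mathsf p(z_1,z_2)\tag{9}$$
to the costs of the owners of $z_1$, $z_2$ and $z_3$ respectively, where $\mathsf p$ is a polynomial of degree at most two.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $m\ge2$ and $q\ge3$. For Lebesgue-almost every $(\epsilon_1,\epsilon_2,\mathsf p)\in\mathbb R^8$, the perturbed game satisfies $\mathcal R(x_0)=X^\circ$ for all $x_0\in X^\circ$. Every nonstationary point is then covertly attainable from every other.

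*Proof:* Appendix F. ∎

On a bounded $X$, small perturbations (9) preserve strong monotonicity. The hypothesis that makes honest play converge therefore does not stop a single follower from choosing the outcome. For affine pseudo-gradients with constant $C$, the exceptional games can be listed exactly.

**Corollary 1.** Let Assumptions 1 and 2 hold with $X=\mathbb R^q$. Suppose $C$ is constant and $\Psi(x)=G(x-x^\diamond)$ with $G+G^\top\succ0$. Put $B=C^{-1}G$ and let $x_0\ne x^\diamond$.

1. If $B$ is symmetric, then $\mathcal R(x_0)=\{x:0<S(x)<S(x_0)\}$, where $S(x)=\frac12(x-x^\diamond)^\top B(x-x^\diamond)$.
2. Otherwise $\mathcal A(x_0)=\mathbb R^q$.

*Proof:* Appendix G. ∎

The first case is that of a weighted potential game [18] whose weights are the marginal costs $c_j$. A potential with other weights does not suffice.

**Remark 1.** The step-size threshold and the derivative bounds of the mask depend on the chosen path. The reported game need not be monotone on all of $X$. We do not characterize what remains attainable against leaders who test global monotonicity, or who test a known curvature bound on all pairs of iterates. Tightening the tolerance in (4), however, does not help. Appendix D shows that every point of $\mathcal R(x_0)$ can also be reached with exactly the secant residuals that true reports would have along the same iterates.

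### B. Rate Analysis

Let $\Psi(x^\diamond)=0$ and $C_\diamond=C(x^\diamond)$. Define
$$A=C_\diamond^{-1/2}D\Psi(x^\diamond)\,C_\diamond^{1/2},\qquad \rho=\frac12\max_{\lambda\in W(A)}\big(|\lambda|-\operatorname{Re}\lambda\big).\tag{10}$$
We have $\rho=0$ exactly when $W(A)\subset[0,\infty)$, that is, when $C_\diamond^{-1}D\Psi(x^\diamond)$ is symmetric and positive semidefinite.

**Theorem 4.** Let Assumptions 1 and 2 hold.

1. For every $\sigma>\rho$ there are $r,M>0$ with the following property. For every $L$ and all sufficiently small $\beta$, each run that passes (4) and has $x_0,\dots,x_k$ within distance $r$ of $x^\diamond$ satisfies
$$\|x_k-x^\diamond\|\le Me^{\sigma\beta k}\|x_0-x^\diamond\|.$$
2. If $\rho>0$, there are $r,\kappa>0$ and points $x_0\ne x^\diamond$ arbitrarily close to $x^\diamond$ with the following property. For some admissible family, depending on $x_0$, and all sufficiently small $\beta$, a masked run from $x_0$ leaves the ball of radius $r$ about $x^\diamond$. Until then it satisfies
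$$\|x_k-x^\diamond\|\ge\kappa e^{\rho\beta k/4}\|x_0-x^\diamond\|.$$

*Proof:* Appendix H. ∎

In the example of Section II-C, $\rho=(\sqrt{1+\varepsilon^2}-1)/2$. The attainable set jumps at $\varepsilon=0$, but the escape rate is only of order $\varepsilon^2$.

### C. Convergence with Untrusted Reports

We now drop Assumption 2. All followers still play true best responses, but the whole matrix $Z_k$ may be chosen arbitrarily, using the past and private randomness.

**Assumption 3.** We have $X=\mathbb R^q$. The map $\Psi$ is $m_\theta$-strongly monotone and $\ell_\Phi$-Lipschitz, with zero $x^\diamond$. For all $j$ and $x$, $\|\nabla_y\theta^j(x,y^*(x))\|\le\ell_\theta$. The Jacobian $Dy^*$ is $2L$-Lipschitz, where $L$ is the tolerance in (4).

**Theorem 5.** Let Assumptions 1 and 3 hold, and put
$$b=16L\ell_\theta\sqrt q,\qquad \varrho=1-m_\theta\beta+2(b+1)\ell_\Phi\beta^{3/2}+\tfrac12\ell_\Phi^2\beta^2.$$
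Let $\beta\le1$ be small enough that $b\sqrt\beta\le\frac12$ and $\frac12<\varrho<1$. True reports never cause an alarm in Algorithm 2. For every reporting strategy, almost surely either an alarm is raised or $\|x_k-x^\diamond\|=O(\varrho^k)$, with a random implied constant.

*Proof:* Appendix I. ∎

## V. Worked Examples

The two applications in [1] behave differently. Both can be treated analytically.

### A. Case 1: Microgrid Management

With $\mathbf Ax=\sum_jA^jx^j$, the cost of microgrid $j$ has the form
$$\theta^j=\phi_j(x^j)+(P\mathbf Ax)^\top A^jx^j+\bar r\|\mathbf Ax-\mathbf By\|^2,$$
where $\phi_j$ is quadratic. If the price matrix $P$ is symmetric, then $\Psi=\nabla S$ for
$$S=\sum_j\Big(\phi_j(x^j)+\tfrac12(A^jx^j)^\top PA^jx^j\Big)+\tfrac12(\mathbf Ax)^\top P\mathbf Ax+\bar r\|\mathbf Ax-\mathbf By^*(x)\|^2.$$
All leaders have the same gradient $n=\nabla_y\theta^j$. With $U_k=Z_k-Dy^*(x_k)$, (1) reads $\Delta_k=-\beta(\nabla S+U_k^\top n)$. On a compact convex $K$, a step that passes (4) therefore satisfies
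$$\nabla S(x_k)^\top\Delta_k\le-\big(\beta^{-1}-(L+L_K)\|n\|\big)\|\Delta_k\|^2.$$
For small $\beta$, Taylor's formula gives $S(x_{k+1})\le S(x_k)$. Even a coalition of all users cannot raise the potential while passing the test.

### B. Case 2: Heterogeneous Cellular Networks

After rescaling the users' powers and dropping constants, the costs are
$$s^i=\pi_iy^i-b_i\log(a_i+y^i),\qquad \pi_i=\sum_jh_{ji}x^j,\qquad \theta^j=-x^j\sum_ih_{ji}y^i,$$
with positive parameters. Let $X$ be the open convex set of positive prices at which no power limit is active, assumed nonempty. There $y^{i,*}=b_i/\pi_i-a_i$. Extending each $s^i$ smoothly and strongly convexly outside its power interval gives Assumption 1. Assumption 2 holds after a change of sign, with $c_j=h_{j1}x^j$.

Put $g_j=\sum_ih_{ji}y^{i,*}$ and $H_{jl}=-\partial_lg_j=\sum_ib_ih_{ji}h_{li}/\pi_i^2$. Then
$$\omega_j=\frac{H_{jj}-g_j/x^j}{h_{j1}}.$$
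With one user, $\omega=-\nabla\big(y^{1,*}\prod_jx^j\big)\big/\prod_jx^j$. The product $y^{1,*}\prod_jx^j$ thus increases along descending paths. It has the form of the ordinal Cournot potential in [18].

Now let $N\ge2$ and $m\ge3$. The coefficient of $\omega\wedge d\omega$ for the first three coordinates is
$$f=\omega_1(\partial_2\omega_3-\partial_3\omega_2)+\omega_2(\partial_3\omega_1-\partial_1\omega_3)+\omega_3(\partial_1\omega_2-\partial_2\omega_1).\tag{11}$$
The rational function $h_{11}h_{21}x^1x^2f$ is regular at the point with $x^3=1$ and all other prices zero. Its value there is
$$g_1H_{23}-g_2H_{13}=\sum_{i,i'}a_ib_{i'}\,\frac{h_{2i}h_{1i'}-h_{1i}h_{2i'}}{h_{3i'}},$$
which is nonzero for almost all parameters. For these parameters, $\{x\in X:f(x)\ne0\}$ is open and dense in $X$. By Theorems 1 and 2, one user can covertly move the operators between any two price vectors in the same connected component of this set.

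## VI. Conclusion

We have determined, up to its boundary, the set of outcomes that a scalar follower can induce by consistent misreporting of derivatives, when its decision affects all leaders with the same sign. Only integral hypersurfaces of $\omega=C^{-1}\Psi$ confine it. These are generically absent once there are two leaders and three leader variables. In globally Lipschitz, strongly monotone games, small random probes restore convergence or expose the lie. The analysis uses exact observations and exact inner loops. Noisy observations, finite inner loops and marginal costs of mixed sign remain open.

## Appendix

### A. Proof of Lemma 1

Taylor's formula gives $\|y_{k+1}-y_k-Dy^*(x_k)\Delta_k\|\le L_K\|\Delta_k\|^2$. Together with (4), this yields $|u_k^\top\Delta_k|\le(L+L_K)\|\Delta_k\|^2$. By (3), $-u_k=\omega(x_k)+\beta^{-1}C(x_k)^{-1}\Delta_k$, and (6) follows.

Let $\bar c$ bound all $c_j$ on $K$, and let $L_\omega$ be a Lipschitz constant of $\omega$ on $K$. For $t\in[0,1]$,
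$$\omega(x_k+t\Delta_k)^\top\Delta_k\le-\Big(\frac1{\beta\bar c}-L-L_K-L_\omega\Big)\|\Delta_k\|^2.$$
This is negative when $\beta$ is small and $\Delta_k\ne0$. ∎

### B. Proof of Lemma 2

Extend $\gamma$ to an embedding of an open interval. Inside it choose a compact interval $I$ whose interior contains $[0,\ell]$. Eliminating $u$ from (8) gives
$$\omega^\top\gamma'+\nu\,\gamma'^\top C^{-1}g(t,\beta\nu)=0.$$
At $\beta=0$ this equation is linear in $\nu$, with positive coefficient and solution $\nu_0$. The implicit function theorem and compactness give a smooth solution for $t\in I$ and small $|\beta|$. It satisfies
$$\nu=\nu_0\,\frac{\gamma'^\top C^{-1}\gamma'}{\gamma'^\top C^{-1}g(t,\beta\nu)}=\nu_0(1+O(\beta)).$$
By (8), $-\beta C(\omega+u)=\beta\nu\,g(t,\beta\nu)=\gamma(t+\beta\nu)-\gamma(t)$. This proves the last assertion.

Take a tubular neighborhood of $\gamma(\operatorname{int}I)$ in $X$, with normal projection $x\mapsto\gamma(T(x))$. Let $\chi$ be smooth, compactly supported in this neighborhood and equal to one near $\gamma([0,\ell])$. For any constant $\Lambda\ge0$, define
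$$\varphi_\beta(x)=\chi(x)\Big[u(T(x),\beta)^\top\big(x-\gamma(T(x))\big)+\frac\Lambda2\big\|x-\gamma(T(x))\big\|^2\Big].\tag{12}$$
This family is admissible and vanishes on the curve. Its gradient on $\gamma([0,\ell])$ is $u-(u^\top\gamma')\nabla T=u$. ∎

### C. Proof of Lemma 3

*A simple polygon.* A sufficiently fine polygon inscribed in a descending path, with the corners of the path among its vertices, is descending by uniform continuity. Among the descending polygons from $x_0$ to $\bar x$, take one with the fewest edges.

Two nonadjacent edges cannot meet, since cutting out the loop between them would remove an edge. Two adjacent edges meet only at their common vertex $z$, because their directions $w_-,w_+$ both have negative product with $\omega(z)$ and so are not opposite. The polygon is therefore simple.

*Rounding the corners.* Near $z$ the polygon is
$$z+\tfrac t2(w_++w_-)+\tfrac{|t|}2(w_+-w_-).$$
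Replace $|t|$ by a smooth function with slope in $[-1,1]$ that equals $|t|$ outside a short interval. The new tangent is a convex combination of $w_-$ and $w_+$. If the intervals are short enough, the path remains descending, and the changes occur in disjoint balls that meet no other edges. The path remains injective because $\omega(z)^\top x$ decreases strictly along the two edges and the new piece.

*The arrival.* Write a short final piece as $\bar x-r^2w$ for $0\le r\le r_0$. Choose it inside a ball that meets only the straight part of the last edge and on which $\omega^\top w\le-\kappa<0$. Since $q\ge2$, there is a unit vector $v\perp\omega(\bar x)$. Let $\psi$ be smooth, with $\psi(r)=r$ near $0$ and $\psi=0$ near $r_0$. Replace the final piece by
$$\Gamma(r)=\bar x-r^2w-\epsilon\psi(r)v,$$
traversed with $r$ decreasing.

Uniformly in small $\epsilon$, we have $\|\Gamma(r)-\bar x\|=O(r)$, and hence $\omega(\Gamma(r))^\top v=O(r)$. For small $\epsilon>0$ the piece stays in the ball, and
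$$\omega(\Gamma)^\top(-\Gamma')=2r\,\omega(\Gamma)^\top w+\epsilon\psi'(r)\,\omega(\Gamma)^\top v\le-\kappa r.$$
It is regular, since this inequality gives $\Gamma'\ne0$ for $r>0$, and $\Gamma'(0)=-\epsilon v$. The path remains injective because $\omega(\bar x)^\top x$ is strictly monotone along the modified last edge.

Parametrize the whole path by arc length. Near the end, $\ell-t$ is comparable to $r$, and elsewhere $\nu_0$ is positive. This gives the lower bound. The upper bound follows from smoothness and $\nu_0(\ell)=0$. ∎

### D. Proof of Theorem 1

*The second and third inclusions.* We may replace $K$ by its convex hull. For a masked run, the residual in (4) is the Taylor remainder of the reported game's response. For an admissible family it is at most $L\|\Delta_k\|^2$, with $L$ independent of $\beta$. Thus $\mathcal A(x_0)\subseteq\mathcal B(x_0)$.

By Lemma 1, for small $\beta$ all iterates of a run in $K$ passing the test lie in $\mathcal R(x_0)\cup\{x_0\}$. A short segment in the direction $-\omega(x_0)$ is descending, so $x_0\in\overline{\mathcal R(x_0)}$. Hence $\mathcal B(x_0)\subseteq\overline{\mathcal R(x_0)}$.

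*The first inclusion.* Let $\bar x\in\mathcal R(x_0)\setminus\{x_0\}$ and run Algorithm 1. For small $\beta$, Lemmas 2 and 3 give $\frac a2(\ell-t)\le\nu(t,\beta)\le2b(\ell-t)$. If also $2b\beta<1$, then
$$0<\ell-t_{k+1}\le(1-a\beta/2)(\ell-t_k).$$
So $x_k=\gamma(t_k)$ is masked by (12) and converges linearly to $\bar x$.

*Equilibrium and stability.* Let $\tilde\Psi_\beta$ be the pseudo-gradient of the reported game. On the curve, $\tilde\Psi_\beta=C(\omega+u)=-\nu g$. In particular, $\tilde\Psi_\beta(\bar x)=0$.

Put $v=\gamma'(\ell)$ and $\Pi=I-vv^\top$. Let $G_\Lambda=D\tilde\Psi_0(\bar x)$ for the constant $\Lambda$ in (12). Differentiating $\tilde\Psi_0(\gamma(t))=-\nu_0(t)\gamma'(t)$ at $t=\ell$ gives $G_0v=a_0v$, where $a_0=-\nu_0'(\ell)\ge a$. At $\bar x$, the last term of (12) has value and gradient zero, and Hessian $\Lambda\Pi$. The chain rule gives
$$G_\Lambda=G_0+\Lambda C(\bar x)\Pi.$$

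This matrix is block triangular for the splitting $\mathbb Rv\oplus v^\perp$. Its diagonal blocks are $a_0$ and $\Pi G_0\Pi+\Lambda\Pi C(\bar x)\Pi$ on $v^\perp$. For large $\Lambda$, all its eigenvalues therefore have positive real part.

For a unit vector $w$ supported on leader $j$'s coordinates,
$$w^\top G_\Lambda w=w^\top G_0w+\Lambda c_j(\bar x)\|\Pi w\|^2.$$
If $\Pi w=0$, this equals $a_0>0$. By compactness, it is positive for all such $w$ once $\Lambda$ is large. Each leader's Hessian in its own variables is then positive definite.

Fix such a $\Lambda$. By continuity, both properties hold for $D\tilde\Psi_\beta(\bar x)$ when $\beta$ is small. Then $\bar x$ is a strict local SE, and $I-\beta D\tilde\Psi_\beta(\bar x)$ has spectral radius below one.

If $\bar x=x_0$, use the constant run and the mask $\chi(x)\big[-\omega(x_0)^\top(x-x_0)+\frac\Lambda2\|x-x_0\|^2\big]$. The same argument applies with $\Pi=I$.

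*The claim in Remark 1.* Replace the condition $\gamma'(t)^\top u=0$ in (8) by $g(t,\beta\nu)^\top u=0$. The equation at $\beta=0$ is unchanged, so the implicit function theorem applies again. Since $g=\gamma'+O(\beta|\nu|)$, we obtain $\nu=\nu_0+O(\beta|\nu|)$, and so $\nu=\nu_0(1+O(\beta))$. The run converges as before. Now $u_k^\top\Delta_k=0$, so the lie does not change the residual in (4). ∎

### E. Proof of Theorem 2

*Part 1.* Write $\mathcal R=\mathcal R(x_0)$. We have seen that $x_0\in\overline{\mathcal R}$. Descending paths can be replaced by descending polygons, and these remain descending when an endpoint is moved slightly. Hence $\mathcal R$ is open, and

> (F) every descending path that starts in $\overline{\mathcal R}$ ends in $\mathcal R$.

Call a smooth vector field $Y$ on $X^\circ$ *horizontal* if $\omega^\top Y=0$, and write $F^Y_t$ for the flow of a field $Y$. Every vector orthogonal to $\omega$ at a point extends to a horizontal field, by projecting a constant field.

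Let $Y$ be horizontal, $z\in\mathcal R$ and $z'=F_t^Y(z)$ with $t>0$. For small $\epsilon>0$, the backward trajectory of $Y-\epsilon\omega$ from $z'$ exists for time $t$ and ends near $z$, hence in $\mathcal R$. Read forward, it is descending. Thus $z'\in\mathcal R$. Applying this also to $-Y$, we see that horizontal flows preserve $\mathcal R$ and its complement. They therefore preserve its boundary.

Let $z\in X^\circ$ be a boundary point. Choose horizontal fields $Y_1,\dots,Y_{q-1}$ that are independent at $z$. The map
$$(t_0,\dots,t_{q-1})\mapsto F^{-\omega}_{t_0}\circ F^{Y_1}_{t_1}\circ\dots\circ F^{Y_{q-1}}_{t_{q-1}}(z)$$
is a chart on a small cube. The slice $t_0=0$ consists of boundary points. By (F), the side $t_0>0$ lies in $\mathcal R$. The side $t_0<0$ misses $\overline{\mathcal R}$, since otherwise (F) would put a point of the slice in the open set $\mathcal R$.

The boundary is thus locally equal to the slice, so it is a smooth embedded hypersurface, closed in $X^\circ$. Horizontal flows preserve it, so its tangent spaces are $\omega^\perp$. It is a wall.

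If $O$ meets no wall and contains $x_0$, then $\mathcal R\cap O$ is nonempty, open and closed in $O$. Hence it equals $O$.

*Part 2.* The pullback of $\omega$ to a wall is zero, and so is the pullback of $d\omega$. Take a basis of $\mathbb R^q$ with all but one vector tangent to the wall. On any three basis vectors, every term of $\omega\wedge d\omega$ vanishes.

*Part 3.* The map $\Psi$ has at most one zero, so $X^\circ$ is connected and simply connected. If there is no wall, apply Part 1 and Theorem 1.

Otherwise, let $x_0$ lie on a wall, and orient the wall by $\omega$. Suppose $x_0\in\mathcal R(x_0)$. Then a closed descending polygon passes through $x_0$. Rounding its corners as in Appendix C gives a smooth descending loop that crosses the wall. All its crossings are transverse and have the same sign, so its intersection number with the wall is nonzero.

Intersection numbers with a closed oriented submanifold are homotopy invariant [19, Ch. 3], and the loop is contractible in $X^\circ$. This is a contradiction. Thus $x_0$ is a boundary point of $\mathcal R(x_0)$. The side $t_0<0$ of the chart at $x_0$ misses $\overline{\mathcal R(x_0)}$, and hence misses $\mathcal B(x_0)$. ∎

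### F. Proof of Theorem 3

We use the parametric form of Sard's theorem [19, Ch. 2]: if zero is a regular value of a smooth map of $(x,\alpha)$ on an open set, then for almost every $\alpha$ it is a regular value of the map of $x$ alone.

Let the subscripts $1,2,3$ refer to $z_1,z_2,z_3$, and let leader $j$ own $z_3$. The perturbation leaves $y^*$ and $C$ unchanged. It adds $\epsilon_1$, $\epsilon_2$ and $\mathsf p$ to $\Psi_1$, $\Psi_2$ and $\Psi_3$, and changes no other component.

The map $(\Psi_1,\Psi_2)$ is a submersion in $(\epsilon_1,\epsilon_2)$. For almost all parameters, the closed set $\Sigma_1=\{\Psi_1=\Psi_2=0\}$ is therefore empty or a submanifold of codimension two.

Consider the horizontal field $Y=\omega_1\partial_2-\omega_2\partial_1$, which vanishes exactly on $\Sigma_1$. The coefficient $f$ in (11) can be written as
$$f=Y\omega_3+f_1\omega_3+f_0,$$
where $Y$, $f_0$ and $f_1$ do not depend on $\mathsf p$.

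Fix a point with $Y\ne0$. Choose an affine function $l(z_1,z_2)$ with $l=0$ and $Yl=1$ at that point. Adding $l$ to $\mathsf p$ changes $f$ there by $1/c_j$. Adding $l^2$ leaves $f$ unchanged there and changes $Yf$ by $2/c_j$. So $(f,Yf)$ is a submersion in the parameters wherever $Y\ne0$. For almost all parameters,
$$\Sigma_2=\{x\notin\Sigma_1:f=Yf=0\}$$
is thus also empty or of codimension two.

On a wall, $f=0$ by Theorem 2. Also $Yf=0$ there, because $Y$ is tangent to the wall. A wall would therefore lie in $\Sigma_1\cup\Sigma_2$, which is impossible by dimension.

Finally, $X\setminus\Sigma_1$ is connected, dense in $X$ and contained in $X^\circ$. Hence $X^\circ$ is connected. Apply Theorem 2 with $O=X^\circ$, and then Theorem 1. ∎

### G. Proof of Corollary 1

Translate so that $x^\diamond=0$. Then $\omega=Bx$. The eigenvalues of $G$ have positive real parts, so $\det B>0$.

*Symmetric $B$.* The matrix $C^{1/2}BC^{1/2}$ is symmetric and similar to $G$, so $B\succ0$. Since $\omega=\nabla S$, descending paths strictly decrease $S$, and they avoid the origin. Conversely, descending segments from $x_0$ toward the origin reach every level in $(0,S(x_0))$. Any two points of a level set are joined by a horizontal flow, namely a rotation for the inner product defined by $B$. By Appendix E, $\mathcal R(x_0)$ contains all these level sets.

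*Nonsymmetric $B$, $q\ge3$.* Here $d\omega$ is a nonzero constant two-form. The one-forms whose wedge product with it vanishes form a space of dimension at most two. As $B$ is invertible, $\omega\wedge d\omega$ vanishes only on a subspace $E$ of dimension at most two.

A wall must lie in $E$. This forces $q=3$ and makes the wall an open subset of the plane $E$. Then $B$ maps $E$ into the line $E^\perp$, contradicting invertibility. Theorem 2 gives $\mathcal R(x_0)=\mathbb R^q\setminus\{0\}$.

*Nonsymmetric $B$, $q=2$.* The field $Y=\mathsf JBx$ is horizontal. Its matrix has positive determinant and nonzero trace, so one of $\pm\mathsf JB$ is Hurwitz. A level set of a quadratic Lyapunov function is then an ellipse crossed transversally by every nonzero trajectory of $Y$.

Since $Y$ spans $\omega^\perp$, this ellipse is a descending loop for one of its two orientations. The set $\mathcal R(x_0)$ is nonempty and invariant under $Y$, so it meets the ellipse and hence contains it. By invariance again, $\mathcal R(x_0)=\mathbb R^2\setminus\{0\}$.

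In both nonsymmetric cases, Theorem 1 covers every nonzero target. The origin is attained by honest play. ∎

### H. Proof of Theorem 4

Put $x=x^\diamond+C_\diamond^{1/2}\xi$ and $\mathcal E(\xi,v)=\|v\|^2+v^\top A\xi$. For a velocity $\dot x=C_\diamond^{1/2}v$, Taylor's formula gives
$$\omega(x)^\top\dot x+\dot x^\top C(x)^{-1}\dot x=\mathcal E(\xi,v)+O\big(\|\xi\|^2\|v\|+\|\xi\|\|v\|^2\big).\tag{13}$$

*Part 1.* Interpolate the run linearly, with $\xi(\beta i)=\xi_i$. On the $i$-th interval, $\|\xi(t)-\xi_i\|\le\beta\|\dot\xi\|$. Dividing (6) by $\beta$ and using (13), we obtain
$$\mathcal E(\xi,\dot\xi)\le\epsilon\big(\|\xi\|^2+\|\dot\xi\|^2\big)\quad\text{a.e. on }[0,\beta k].\tag{14}$$
Here $\epsilon=O(r+(1+L)\beta)$, with an implied constant depending only on the game near $x^\diamond$.

Extend $\xi$ by the constant $\xi_k$ for $t\ge\beta k$, where (14) still holds. Extend it by $(1+t)\xi_0$ on $[-1,0]$, and by zero before that. As $\sigma>0$, the integral
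$$\mathcal I=\int_{\mathbb R}e^{-2\sigma t}\big(\|\xi\|^2+\|\dot\xi\|^2\big)\,dt$$
is finite.

For $z=\sigma+\mathrm i\tau$ and $\lambda\in W(A)$, we have $\operatorname{Re}(z+\lambda/2)>|\lambda|/2$. Therefore
$$|z|^2+\operatorname{Re}(\bar z\lambda)=|z+\lambda/2|^2-|\lambda|^2/4>0.$$
The ratio of this expression to $1+|z|^2$ tends to one as $|\tau|\to\infty$, uniformly in $\lambda$. By compactness, the ratio is at least some $\kappa_0>0$.

Let $\hat\eta$ be the unitary Fourier transform of $e^{-\sigma t}\xi$. The transform of $e^{-\sigma t}\dot\xi$ is $z\hat\eta$. Plancherel's theorem gives
$$\int e^{-2\sigma t}\mathcal E(\xi,\dot\xi)\,dt=\int\Big(|z|^2\|\hat\eta\|^2+\operatorname{Re}\big(\bar z\,\hat\eta^*A\hat\eta\big)\Big)d\tau\ge\kappa_0\mathcal I.$$
By (14), the left side is at most $\epsilon\mathcal I+M_1\|\xi_0\|^2$, where $M_1$ depends only on $A$ and $\sigma$. Choose $r$, and then $\beta$, so that $\epsilon\le\kappa_0/2$. Keeping only the part of $\mathcal I$ after time $\beta k$ gives
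$$\frac{e^{-2\sigma\beta k}}{2\sigma}\|\xi_k\|^2\le\mathcal I\le\frac{2M_1}{\kappa_0}\|\xi_0\|^2.$$
This proves Part 1.

*Part 2.* Put $\sigma=\rho/4$ and $Q=\frac12(A+A^\top)+2\sigma I$. We first construct a curve $\xi(t)=e^{\sigma t}\eta(t)$, with $\eta$ a nonzero constant or a periodic motion on an ellipse centered at the origin, such that
$$\mathcal E(\xi,\dot\xi)\le-\kappa_1e^{2\sigma t}\tag{15}$$
for some $\kappa_1>0$.

If $Q$ is not positive definite, take a constant unit vector $\eta$ with $\eta^\top Q\eta\le0$. Then (15) holds with $\kappa_1=\sigma^2$.

Otherwise, let $\lambda=\zeta^*A\zeta$ attain the maximum in (10). From $|\lambda|=2\rho+\operatorname{Re}\lambda$ we get
$$(\operatorname{Im}\lambda)^2=4\rho(\rho+\operatorname{Re}\lambda)>4\rho\,\zeta^*Q\zeta>0.$$
As $\lambda$ is not real, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ span a real plane. Compress all matrices to this plane; this does not change $\mathcal E$ on curves that lie in it. In a suitable orthonormal basis, $Q=\operatorname{diag}(d_1,d_2)$ with $d_1\ge d_2>0$, and the skew part of $A$ is $-\varepsilon\mathsf J$ with $\varepsilon\ge0$. Now $|\operatorname{Im}\lambda|\le2\varepsilon|\zeta_1|$ and $\zeta^*Q\zeta\ge d_1|\zeta_1|^2$. Hence $\varepsilon^2>\rho d_1=4\sigma d_1$.

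Let $\dot\eta=\alpha\mathsf JQ\eta$ on the ellipse $\eta^\top Q\eta=1$, with $\alpha=\varepsilon/(2d_1)$. Then $\dot\eta^\top Q\eta=0$, $\dot\eta^\top\mathsf J\eta=\alpha$ and $\|\dot\eta\|^2\le\alpha^2d_1$. Consequently,
$$e^{-2\sigma t}\mathcal E=\|\dot\eta\|^2+\dot\eta^\top(Q-\varepsilon\mathsf J)\eta+\sigma\eta^\top(Q-\sigma I)\eta\le\sigma-\frac{\varepsilon^2}{4d_1}<0.$$
This proves (15).

In both cases $\gamma(t)=x^\diamond+C_\diamond^{1/2}\xi(t)$ is regular and injective, because a norm of $\xi(t)$ equals $e^{\sigma t}$. Its distance from $x^\diamond$ lies between two fixed positive multiples of $e^{\sigma t}$. By (13) and (15), there is a $t^*$ such that $\gamma(t)\in X$ and $\nu_0(t)>1$ for all $t\le t^*$. Choose $r>0$ smaller than the distance from $x^\diamond$ to $\gamma([t^*-1,t^*])$.

For any sufficiently negative $t_0$, apply Lemma 2 on $[t_0,t^*]$. For small $\beta$, the masked run $x_k=\gamma(t_k)$ has $\beta\le t_{k+1}-t_k\le1$. It reaches a parameter in $[t^*-1,t^*]$, and until then $t_k\ge t_0+\beta k$. This gives the stated bound, with $\kappa$ independent of $t_0$. ∎

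### I. Proof of Theorem 5

True reports pass (4) by Taylor's formula. In general, put $U_k=Z_k-Dy^*(x_k)$. Since $\|\Delta_k\|\le2\beta a_k$, passing the test at step $k$ implies
$$\|U_k\Delta_k\|\le2L\|\Delta_k\|^2\le8L\beta^2a_k^2.\tag{16}$$

*Large lies are caught.* Condition on everything before $w_k$ is drawn. Then $U_k\Delta_k=v_0+\sum_{r=1}^q\epsilon_rv_r$, with fixed vectors $v_r$ and independent uniform signs $\epsilon_r$. Attaching an independent sign to $v_0$ does not change the law of $V=\|U_k\Delta_k\|^2$. Thus
$$\mathbb EV=\sum_{r=0}^q\|v_r\|^2\ge\frac{\beta^3a_k^2\|U_k\|_F^2}{q},\qquad \mathbb EV^2=(\mathbb EV)^2+2\sum_{r\ne r'}(v_r^\top v_{r'})^2\le3(\mathbb EV)^2.$$
The Paley–Zygmund inequality gives $\Pr(V\ge\frac14\mathbb EV)\ge\frac{(3/4)^2}{3}=\frac3{16}$.

Call the $k$-th report *large* if $\|U_k\|_F>16L\sqrt{q\beta}\,a_k$. As $a_k>0$, a large report violates (16), and so raises the alarm, with conditional probability at least $3/16$. At most one alarm is raised. The expected number of large reports is therefore at most $16/3$, and almost surely there are finitely many.

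*Small lies do not prevent convergence.* If the $k$-th report is not large, then
$$\|\hat\Psi_k-\Psi(x_k)\|\le\ell_\theta\|U_k\|_F\le b\sqrt\beta\,a_k\le a_k/2.$$
With $d_k=\|x_k-x^\diamond\|$, it follows that $a_k\le2(\ell_\Phi d_k+2^{-k})$. Strong monotonicity and the Lipschitz bound give
$$d_{k+1}\le\sqrt{1-2m_\theta\beta+\ell_\Phi^2\beta^2}\;d_k+(b+1)\beta^{3/2}a_k\le\varrho\,d_k+2(b+1)\beta^{3/2}2^{-k}.$$
Almost surely, if no alarm is raised, this holds for all sufficiently large $k$. Since $\varrho>\frac12$, we obtain $d_k=O(\varrho^k)$. ∎
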